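# Consistency Training Is Minimax Optimal for One-Step Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the statistical rate attainable by consistency training, the teacher-free stop-gradient method behind consistency models and MeanFlow. Suppose that the data lie in $\mathbb R^d$, $d\ge3$, and that their log-density relative to the Gaussian is $\beta$-Hölder. From $n$ samples, consistency training is shown to produce a one-step generator with 2-Wasserstein error $O(n^{-(\beta+1)/(2\beta+d)})$. This is the minimax rate for every $\beta>0$, with no logarithmic loss. The guarantee applies to the output of polynomially many stochastic updates of a linearly parameterized model, in both continuous and discrete time.

## 1. Introduction

Diffusion and flow models generate a sample by integrating a differential equation, which takes many evaluations of a learned function. Consistency models (Song et al., 2023) and MeanFlow (Geng et al., 2025) learn the solution map of that equation, so that one evaluation suffices. They can be trained directly from data by a stop-gradient rule known as consistency training. Multistep models are known to be nearly minimax optimal (Oko et al., 2023; Fukumizu et al., 2025). Dou et al. (2024) asked what the statistical rate of consistency models is, and how it compares with that of diffusion models. To our knowledge, no minimax-optimal rate over a smoothness class has been proved for consistency training.

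There are three obstacles. The update is not the gradient of a loss, so the theory of empirical risk minimization does not apply. The training signal stays noisy even at the exact solution. Moreover, the signal contains a derivative of the model, and a routine approximation argument loses one order of smoothness to it.

This paper shows that one-step, teacher-free training has no cost in statistical rate. We analyze continuous-time consistency training (Algorithm 1) and its discrete-time version (Algorithm 2). First, we prove an oracle inequality for general features and data distributions (Theorem 1). Its estimation term is governed by an effective dimension that decreases with the noise level. Second, we give explicit features and time weights with which both algorithms attain the rate $n^{-(\beta+1)/(2\beta+d)}$ (Theorems 2 and 3), and no estimator does better (Theorem 4). The bounds include the optimization error. No regularity of the flow is assumed beyond what follows from the density, and no Lipschitz constraint is placed on the learned map.

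## 2. Related Works

Consistency training was introduced by Song et al. (2023) and developed by Song and Dhariwal (2024), Boffi et al. (2024), Lu and Song (2025), and Geng et al. (2025). Shen et al. (2026) and Nath et al. (2026) prove convergence of the associated semi-gradient flows in function space.

On the statistical side, Dou et al. (2024) obtain $\tilde O(n^{-1/d})$ in $W_1$ without a teacher, after replacing the training rule by minimization of a Wasserstein objective over Lipschitz maps. The closest work is a recent end-to-end analysis of MeanFlow (arXiv:2612.42909). It gives $W_2$ error $O((\log n)^{-1/2})$ for bounded data, and $\tilde O(n^{-1/(d+3)})$ under $C^2$ regularity of the flow. These papers make different assumptions from ours, but our exponent exceeds both $1/d$ and $1/(d+3)$ for every $\beta>0$, and tends to $1/2$ as $\beta\to\infty$. Yakovlev (2026) analyzes self-distillation for structured data and leaves optimality open. Near-minimax rates for multistep samplers appear in Oko et al. (2023), Fukumizu et al. (2025), and arXiv:2612.24225. Adversarial and plug-in transport estimators can also be minimax optimal (Liang, 2021; Manole et al., 2024), but their analyses do not apply to consistency training.

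Our proofs use several known ideas.

- Wang et al. (2024) interpret consistency training as temporal-difference learning. The identity (6) below is a finite-horizon form of the dissipativity argument for policy evaluation, given by Tsitsiklis and Van Roy (1997) in discrete time and by Bian and Jiang (2020) in continuous time. The term *temporal-differential error* is from the latter.
- Treating noise levels separately to gain an order in Wasserstein distance appears in Oko et al. (2023). Lemma 6 combines the fixed-design regression bound (Györfi et al., 2002, Chapter 11) with an estimate related to those for empirical scores (Wibisono et al., 2024; Zhang et al., 2024).
- The target map is that of Kim and Milman (2012), whose Hölder regularity is studied by Stéphanovitch (2024). Lemma 8 uses a higher-order form of the commutator estimate of Friedrichs (1944) and DiPerna and Lions (1989).

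## 3. Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $f_\#\mu$ for the law of $f(x)$ when $x\sim\mu$. The standard Gaussian measure on $\mathbb R^d$ and its density are both denoted by $\gamma$. The closed unit ball around $x$ is $\mathbb B_x$. The symbol $\nabla$ and the Hölder norms $\|\cdot\|_{C^\rho}$ refer to the space variable only; see Appendix A. Constants $C,c>0$ may change between lines and depend only on $d$, $\beta$, $B$, and fixed cutoff functions.

We observe independent samples $X_1,\dots,X_n$ from $P$, where $n\ge4$.

**Assumption 1 (Smooth log-density).** $P$ has density $e^u\gamma$, and $\|u-u(x)\|_{C^\beta(\mathbb B_x)}\le B$ for every $x\in\mathbb R^d$.

Denote this class by $\mathcal P_\beta(B)$. For suitable $B$, it contains any bounded $C^\beta$ perturbation of the Gaussian log-density and any mixture of unit Gaussians with bounded means. In particular, $u$ may be unbounded and $P$ may be multimodal.

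Let $x_0\sim P$ and $z\sim\gamma$ be independent, and define the noising path
$$
x_t=\alpha_tx_0+\sigma_tz,\qquad \alpha_t=\cos\vartheta_t,\quad \sigma_t=\sin\vartheta_t,\quad 0\le t\le1 .
$$
We allow two schedules. The choice $\vartheta_t=\pi t/2$ is that of Lu and Song (2025). The choice $\vartheta_t=\arctan(t/(1-t))$ gives the linear path $(1-t)x_0+tz$ divided by $\sqrt{(1-t)^2+t^2}$. Both are smooth on $[0,1]$ and satisfy $1\le\dot\vartheta_t\le2$, $t/2\le\sigma_t\le2t$, and $x_1=z$.

Let $p_t$ be the law of $x_t$, and let $v(x,t)=\mathbb E[\dot x_t\mid x_t=x]$. The flow map $f^*(x,t)$ is the position at time $0$ of the trajectory of $v$ through $(x,t)$. Under Assumption 1 it is well defined, and $f^*(\cdot,1)_\#\gamma=P$ (Lemma 8). Hence every map $\hat f$ satisfies
$$
W_2(\hat f_\#\gamma,P)\le\|\hat f-f^*(\cdot,1)\|_\gamma. \tag{1}
$$

For a candidate map $f$, define the transport residual and the temporal-differential error by
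$$
\mathcal Tf=\partial_tf+\nabla f\,v,\qquad \delta_t[f]=\frac{d}{dt}f(x_t,t).
$$
The flow map is constant along trajectories of $v$, so training aims to make $\mathcal Tf$ vanish. The residual involves the unknown $v$, whereas $\delta_t[f]$ is computable from $(x_0,z,t)$. They are related by
$$
\delta_t[f]=\mathcal Tf(x_t,t)+\nabla f(x_t,t)\big(\dot x_t-v(x_t,t)\big), \tag{2}
$$
and the last term has conditional mean zero given $x_t$.

A rough calculation shows why the usual regression analysis falls short. A model of spatial resolution $h$ has about $h^{-d}$ degrees of freedom at each time. The noise in (2) is of order one, which suggests an estimation error of $(nh^d)^{-1/2}$. Approximating a $(\beta+1)$-smooth map leaves a residual of order $h^\beta$, since $\mathcal T$ differentiates. Balancing these terms gives only $n^{-\beta/(2\beta+d)}$. Our goal is to gain a factor $h$ in both.

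## 4. An Oracle Inequality for Consistency Training

Let $\phi:\mathbb R^d\to\mathbb R^m$ be a feature map, and let $\mathcal V$ be the span of its coordinates. Let $M$ be a power of two, and let $\tau_1,\dots,\tau_M$ be the primitives, vanishing at $0$, of the first $M$ orthonormal Haar functions. The model is
$$
f_\theta(x,t)=x+c_\theta(t)\phi(x),\qquad c_\theta(t)=\sum_{i=1}^M\tau_i(t)\theta^i,\qquad\theta^i\in\mathbb R^{d\times m}. \tag{3}
$$
Thus $c_\theta$ ranges over the continuous piecewise linear paths with knots $t_l=l/M$ and $c_\theta(0)=0$. At knots, we use left derivatives. Orthonormality and Bessel's inequality give
$$
\int_0^1|\dot c_\theta|^2dt=|\theta|^2,\qquad \sum_i\tau_i(t)^2\le1,\qquad |c_\theta(t)|\le|\theta|. \tag{4}
$$

We impose two conditions on the design.

**Assumption 2 (Features).** $\phi$ is continuously differentiable, and $\Gamma=\max\{1,\|\phi\|_\infty,\|\nabla\phi\|_\infty\}<\infty$.

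**Assumption 3 (Time weight).** $w:[0,1]\to[1,3]$ is absolutely continuous, and $w'<0$ almost everywhere.

> **Algorithm 1: Continuous-time consistency training**
>
> Set $\theta_0=0$, $S=d+n^{-1}\sum_i|X_i|^2$, and $\eta=(14\Gamma^2\sqrt{SN})^{-1}$.
>
> For $k=0,\dots,N-1$, independently draw $x_0$ uniformly from the sample, $z\sim\gamma$, and $t$ uniformly from $[0,1]$. Update
> $$\theta_{k+1}=\theta_k-\eta\,w(t)\,\nabla_\theta f_{\theta_k}(x_t,t)^\top\delta_t[f_{\theta_k}].$$
> Return $\hat f=f_{\bar\theta}(\cdot,1)$, where $\bar\theta=N^{-1}\sum_{k<N}\theta_k$.

This is the usual stop-gradient update. Under the linear schedule, write the model as the unnormalized input minus $t$ times an average velocity. The update is then that of MeanFlow with target time $0$ and loss weight $t\,w(t)$.

Define the *effective dimension at time $t$* by
$$
\mathcal N(t)=\inf_A\left\{\frac{\operatorname{vol}(A)}{(2\pi\sigma_t^2)^{d/2}}+\dim\big(\mathcal V|_{A^c}\big)\right\}, \tag{5}
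$$
where $A$ ranges over Borel sets and $\mathcal V|_{A^c}$ consists of restrictions to the complement of $A$.

**Theorem 1.** *Consider Algorithm 1 under Assumptions 2 and 3, and let $P$ be any distribution with a finite second moment. Let $f^\circ=f_{\theta^\circ}$ for a deterministic $\theta^\circ$. Suppose that, for every $t$,*
$$
\mathbb E\big[|\delta_t[f^\circ]-\mathcal Tf^\circ(x_t,t)|^2\,\big|\,x_t\big]\le\nu^2 .
$$
*Then, for an absolute constant $C_0$,*
$$
\mathbb E\|\hat f-f^\circ(\cdot,1)\|_\gamma^2\le
C_0\int_0^1\left(\|\mathcal Tf^\circ(\cdot,t)\|_{p_t}^2+\frac{\nu^2\mathcal N(t)}{n}\right)\frac{dt}{|w'(t)|}
+C_0\Gamma^2(1+|\theta^\circ|)^2\sqrt{\frac{d+\mathbb E|X_1|^2}{N}}.
$$

The proof is in Appendix B.1.

The three terms are the approximation, estimation, and optimization errors. They are obtained from an identity that holds for every Lipschitz path $E_t$ with $E_0=0$:
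$$
2\int_0^1w\,E_t\cdot\dot E_t\,dt=w(1)|E_1|^2+\int_0^1|w'|\,|E_t|^2dt. \tag{6}
$$
We apply it to $E_t=(f_\theta-f^\circ)(x_t,t)$. Since it holds path by path, it also holds when $x_0$ is drawn from the training set. Its boundary term depends on the path only through $x_1=z$, and therefore averages to a population error.

The estimation term does not depend on the number $M$ of time features. Moreover, (5) allows each region of space to be charged either for its features or for its cells of width $\sigma_t$. The second option is available because every observation is reused with fresh noise.

## 5. Minimax-optimal One-step Generation

Throughout this section, $d\ge3$ and
$$
h=n^{-1/(2\beta+d)},\qquad a=\min\{\beta,1/4\},\qquad b=\min\{\beta,1\}.
$$
Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose translates $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z^d$, sum to one. Assign to the cube $Q_j=j+[-1,1]^d$ the bandwidth
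$$
h_j=\big(n\gamma(Q_j)\big)^{-1/(2\beta+d)}.
$$
Call $j$ *active* if $h_j\le1$. The features are
$$
\chi_j(x)\cos(\omega\cdot x),\quad\chi_j(x)\sin(\omega\cdot x),\qquad j\text{ active},\quad\omega\in\mathbb Z^d,\quad|\omega|\le1/h_j. \tag{7}
$$
The remaining choices are
$$
w(t)=2-t^a+\Big(\frac{h}{h+t}\Big)^a,\qquad M=2^{\lceil b^{-1}\log_2n\rceil},\qquad N\ge n^5. \tag{8}
$$
Assumption 3 holds, since $1\le w\le3$ and $-w'=a\psi$, where
$$
\psi(t)=t^{a-1}+\frac{h^a}{(h+t)^{1+a}},\qquad \psi\ge1\text{ on }(0,1],\qquad\int_0^1\psi\,dt\le\frac2a. \tag{9}
$$

### 5.1 Continuous-time consistency training

**Theorem 2.** *Let $d\ge3$ and $\beta,B>0$. Consider Algorithm 1 with (7) and (8). For every $P\in\mathcal P_\beta(B)$,*
$$
\mathbb E\,W_2^2(\hat f_\#\gamma,P)\le\mathbb E\|\hat f-f^*(\cdot,1)\|_\gamma^2\le Cn^{-2(\beta+1)/(2\beta+d)}. \tag{10}
$$

The proof is in Appendix B.2.

The two factors of $h$ sought in Section 3 have different origins. In the estimation term, $\mathcal N(t)$ falls quickly once $t$ exceeds $h$. In the approximation term, low-pass filtering almost commutes with transport, so a filtered flow map has a time-integrated residual of order $h^{\beta+1}$.

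The model has $m\le Ch^{-d}$ spatial features, and an update changes $O(m\log n)$ coordinates. With $N=n^5$, the running time is polynomial in $n$. We have not optimized this exponent. Longer training, with the step size of Algorithm 1, preserves the bound.

### 5.2 Discrete-time consistency training

The original form of consistency training compares the model at adjacent grid points. With squared distance and a stop-gradient target, it reads as follows.

> **Algorithm 2: Discrete-time consistency training**
>
> Run Algorithm 1 with two changes. Draw $l$ uniformly from $\{1,\dots,M\}$ and set $t=t_l$. Replace $\delta_t[f]$ by
> $$\bar\delta_l[f]=M\big(f(x_{t_l},t_l)-f(x_{t_{l-1}},t_{l-1})\big),$$
> where both points use the same $(x_0,z)$.

**Theorem 3.** *Under the conditions of Theorem 2, the output of Algorithm 2 also satisfies (10).*

The proof is in Appendix B.3. In particular, errors do not accumulate over the $M$ bootstrapping stages, although $M$ grows polynomially with $n$.

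### 5.3 A matching lower bound

**Theorem 4.** *Let $\beta,B>0$. Every possibly randomized estimator $\hat P$ based on $n$ samples satisfies*
$$
\sup_{P\in\mathcal P_\beta(B)}\mathbb E\,W_1(\hat P,P)\ge c\,n^{-(\beta+1)/(2\beta+d)}.
$$

The construction is standard (Liang, 2021; Niles-Weed and Berthet, 2022), and Appendix B.4 verifies it for our class. Since $W_1\le W_2$, both algorithms are minimax optimal in $W_1$ and $W_2$. By (1), they are also minimax optimal for estimating $f^*(\cdot,1)$ in $L^2(\gamma)$.

## 6. Conclusions

Consistency training on raw samples can learn a one-step generator at the minimax Wasserstein rate in polynomial time. This answers the question of Dou et al. (2024) for the classes $\mathcal P_\beta(B)$ with $d\ge3$.

Several cases are not covered. First, our features are fixed, and the corresponding statement for trained hidden layers remains open. Second, the design uses the value of $\beta$. Finally, data with boundaries or on manifolds would need a different approximation argument, although Theorem 1 does not require a density.

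## Appendix A. Review of Hölder Norms and Smoothing

For $\rho>0$, put $k=\lceil\rho\rceil-1$. The norm $\|q\|_{C^\rho}$ is the sum of the supremum norms of the derivatives up to order $k$ and the $(\rho-k)$-Hölder seminorm of $\nabla^kq$. For integer $\rho$ and smooth $q$, it is equivalent to $\max_{i\le\rho}\|\nabla^iq\|_\infty$.

For integers $1\le i\le k$ with $k\ge2$, the interpolation inequality states that
$$
\|q\|_{C^i}\le C\|q\|_{C^1}^{1-\lambda}\|q\|_{C^k}^{\lambda},\qquad\lambda=\frac{i-1}{k-1}
$$
(Hörmander, 1976, Appendix A). Applying it to two functions and using Young's inequality gives
$$
\|q\|_{C^i}\|F\|_{C^{k+1-i}}\le C\big(\|q\|_{C^1}\|F\|_{C^k}+\|q\|_{C^k}\|F\|_{C^1}\big). \tag{11}
$$

Fix a real Schwartz function $\kappa$ whose Fourier transform equals one near the origin and vanishes outside the unit ball. Then $\int\kappa=1$, and all moments of positive order vanish. For $0<r\le1$, set $\kappa_r=r^{-d}\kappa(\cdot/r)$ and $S_rq=\kappa_r*q$.

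The operator $S_r$ is bounded uniformly in $r$ on $L^\infty$ and on each $C^\rho$, and $\|\nabla S_rq\|_\infty\le Cr^{-1}\|q\|_\infty$. It maps $2\pi$-periodic functions to trigonometric polynomials with frequencies $|\omega|\le1/r$. Taylor's formula gives, for integers $k\ge\rho$,
$$
\|q-S_rq\|_\infty\le Cr^\rho\|q\|_{C^\rho},\qquad\|S_rq\|_{C^k}\le Cr^{\rho-k}\|q\|_{C^\rho}. \tag{12}
$$
If $q$ vanishes on $\mathbb B_x$, the rapid decay of $\kappa$ gives
$$
|S_rq(x)|+|\nabla S_rq(x)|\le Cr^{\beta+1}\|q\|_\infty. \tag{13}
$$

We also record a property of the bandwidths in Section 5. The ratios $\lambda_j=h/h_j=\gamma(Q_j)^{1/(2\beta+d)}\le1$ do not depend on $n$ and are at most $Ce^{-c|j|^2}$. Hence
$$
\sum_{j\in\mathbb Z^d}e^{B|j|}\lambda_j^{1/4}\le C. \tag{14}
$$

## Appendix B. Proofs of Theorems

Let $\hat{\mathbb E}$ denote expectation given the sample, with $x_0$ uniform on the sample and $z\sim\gamma$. For an $\mathbb R^d$-valued function $\zeta(x_0,z)$, define $R_t(\zeta)\ge0$ by
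$$
R_t(\zeta)^2=\sup_{G\in\mathcal V^d}\hat{\mathbb E}\big[2G(x_t)\cdot\zeta-|G(x_t)|^2\big]. \tag{15}
$$
Thus $R_t(\zeta)$ is the norm of the orthogonal projection of $\zeta$ onto $\{G(x_t):G\in\mathcal V^d\}$. It is a seminorm in $\zeta$, and for $G\in\mathcal V^d$,
$$
R_t(\zeta)^2\le\hat{\mathbb E}|\zeta|^2,\qquad|\hat{\mathbb E}[G(x_t)\cdot\zeta]|\le R_t(\zeta)\big(\hat{\mathbb E}|G(x_t)|^2\big)^{1/2}. \tag{16}
$$

### B.1 Proof of Theorem 1

Condition on the sample and fix $\theta$. Write
$$
U=w(t)\nabla_\theta f_\theta(x_t,t)^\top\delta_t[f_\theta],\qquad E_t=(f_\theta-f^\circ)(x_t,t),\qquad R_t=R_t(\delta_t[f^\circ]).
$$
Since the model is affine in $\theta$,
$$
\langle\theta-\theta^\circ,U\rangle=w(t)E_t\cdot\big(\dot E_t+\delta_t[f^\circ]\big).
$$
We have $E_0=0$, and each $E_t$ has the form $G(x_t)$ with $G\in\mathcal V^d$. Also,
$$
\hat{\mathbb E}|E_1|^2=\|f_\theta(\cdot,1)-f^\circ(\cdot,1)\|_\gamma^2=:\mathcal Q(\theta),
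$$
which is convex in $\theta$. By (6), (16), and $1\le w\le3$,
$$
\begin{aligned}
2\int_0^1\hat{\mathbb E}\langle\theta-\theta^\circ,U\rangle dt
&\ge\mathcal Q(\theta)+\int_0^1\Big(|w'|\,\hat{\mathbb E}|E_t|^2-6R_t\big(\hat{\mathbb E}|E_t|^2\big)^{1/2}\Big)dt\\
&\ge\mathcal Q(\theta)-9\int_0^1\frac{R_t^2}{|w'|}dt .
\end{aligned}
$$

Next, (4) gives $|U|\le3\Gamma|\delta_t[f_\theta]|$ and
$$
|\delta_t[f_\theta]|\le\Gamma\big(|\dot c_\theta(t)|+(1+|\theta|)|\dot x_t|\big).
$$
Since $\hat{\mathbb E}|\dot x_t|^2\le4S$ and $S\ge1$,
$$
\int_0^1\hat{\mathbb E}|U|^2dt\le9\Gamma^2\int_0^1\hat{\mathbb E}|\delta_t[f_\theta]|^2dt\le90\,\Gamma^4S(1+|\theta|)^2. \tag{17}
$$
Lemma 5, with $\Lambda=14\Gamma^2\sqrt S$, now yields
$$
\mathbb E[\mathcal Q(\bar\theta)\mid X_1,\dots,X_n]\le27\int_0^1\frac{R_t^2}{|w'|}dt+84\,\Gamma^2(1+|\theta^\circ|)^2\sqrt{S/N}.
$$
By (2) and Lemma 6,
$$
\mathbb ER_t^2\le3\|\mathcal Tf^\circ(\cdot,t)\|_{p_t}^2+54\nu^2\mathcal N(t)/n.
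$$
Taking expectations and using $\mathbb E\sqrt S\le\sqrt{\mathbb ES}$ proves the theorem. ∎

### B.2 Proof of Theorem 2

We first bound the effective dimension. An active cube carries at most $Ch_j^{-d}$ features, so (14) gives $m\le Ch^{-d}$ and $\Gamma^2\le Ch^{-d-2}$.

In (5), take $A=\bigcup_{j:h_j\le t}Q_j$. Features with $h_j\le t$ vanish outside $A$, and $\sigma_t\ge t/2$. Therefore
$$
\mathcal N(t)\le C\sum_{j:h_j\le t}t^{-d}+C\sum_{j:h_j>t}h_j^{-d}\le C\sum_j(h_j+t)^{-d}.
$$
Since $h_j\ge h$ and $d-2-2a\ge1/2$,
$$
(h_j+t)^{-d}\le h_j^{-(d-2-2a)}(h+t)^{-2-2a}\le\lambda_j^{1/2}h^{2-d}\psi(t)^2 .
$$
Using (14) and $n^{-1}=h^{2\beta+d}$, we obtain
$$
\mathcal N(t)/n\le Ch^{2\beta+2}\psi(t)^2. \tag{18}
$$

Now take $f^\circ$ from Lemma 9. By (2), Lemma 7(i), and Lemma 9(iii), the variance condition of Theorem 1 holds with $\nu\le C$. By Lemma 9(ii), (18), and (9), the integral in Theorem 1 is at most
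$$
Ch^{2\beta+2}\int_0^1\frac{\psi^2}{a\psi}\,dt\le Ch^{2\beta+2}.
$$

Since $n^{-1}\le h^3$, we have $N^{-1/2}\le n^{-5/2}\le h^{2\beta+d+9/2}$. Also $\mathbb E|X_1|^2\le C$ by Lemma 7(i). By Lemma 9(iv), the optimization term is at most
$$
Ch^{-d-2}\,h^{-1/2}\,h^{2\beta+d+9/2}=Ch^{2\beta+2}.
$$
Lemma 9(i), the triangle inequality, and (1) give (10). ∎

### B.3 Proof of Theorem 3

Keep $f^\circ$, $E_t$, and $\mathcal Q$ from above, and let $U$ be the update direction of Algorithm 2. The quantity $\bar\delta_l[f]$ is the average of $\delta_t[f]$ over $(t_{l-1},t_l]$. By Jensen's inequality, the second moment of $U$ still obeys the bound in (17).

Put
$$
w_l=w(t_l),\qquad w_{M+1}=\tfrac12,\qquad D_l=\hat{\mathbb E}|E_{t_l}|^2,\qquad\bar R_l=R_{t_l}(\bar\delta_l[f^\circ]).
$$
Using $2y\cdot(y-y')\ge|y|^2-|y'|^2$, summation by parts, and (16),
$$
\begin{aligned}
\frac2M\sum_{l=1}^M\hat{\mathbb E}\langle\theta-\theta^\circ,U\rangle
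&\ge\sum_{l=1}^Mw_l(D_l-D_{l-1})-\frac6M\sum_{l=1}^M\bar R_l\sqrt{D_l}\\
&=\frac12\mathcal Q(\theta)+\sum_{l=1}^M\Big((w_l-w_{l+1})D_l-\frac6M\bar R_l\sqrt{D_l}\Big).
\end{aligned}
$$
We have $w_l-w_{l+1}\ge a\psi(t_l)/(4M)$. For $l<M$, this follows from $t_{l+1}\le2t_l$ and $\psi(2t)\ge\psi(t)/4$. For $l=M$, it follows from $w_M\ge1$ and $\psi(1)\le2$. Completing squares bounds the last display below by $\frac12\mathcal Q(\theta)-\mathcal E$, where
$$
\mathcal E=\frac{36}{aM}\sum_{l=1}^M\frac{\bar R_l^2}{\psi(t_l)}.
$$

Within a grid interval $\partial_t^2f^\circ=0$, so Lemma 9(iii) gives
$$
\Big|\frac d{dt}\delta_t[f^\circ]\Big|=\big|2\nabla\partial_tf^\circ\,\dot x_t+\nabla^2f^\circ[\dot x_t,\dot x_t]+\nabla f^\circ\,\ddot x_t\big|\le\frac Ch(1+|x_0|+|z|)^2 .
$$
By Lemma 7(i), the mean square of $\bar\delta_l[f^\circ]-\delta_{t_l}[f^\circ]$ is thus at most $C(Mh)^{-2}\le Ch^{2\beta+2}$. Combining this with (16), Lemma 6, Lemma 9(ii), and (18) gives $\mathbb E\bar R_l^2\le Ch^{2\beta+2}\psi(t_l)^2$.

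Since $\psi$ decreases, $M^{-1}\sum_l\psi(t_l)\le2/a$. Hence $\mathbb E\mathcal E\le Ch^{2\beta+2}$. Apply Lemma 5 to $\mathcal Q/2$, conditionally on the sample, and conclude as in Appendix B.2. ∎

### B.4 Proof of Theorem 4

Let $r=1/\lceil1/h\rceil$, and divide $[0,1]^d$ into $L=r^{-d}$ cubes with lower corners $y_1,\dots,y_L$. Fix a nonzero $\varrho\in C_c^\infty((0,1)^d)$ with integral zero, and put $\varrho_i(x)=\varrho((x-y_i)/r)$. For $\varepsilon\in\{-1,1\}^L$, define
$$
p^\varepsilon=\gamma+c_1r^\beta\sum_i\varepsilon_i\varrho_i .
$$
The supports are disjoint and $1/\gamma$ is smooth on the unit cube, so $\|p^\varepsilon/\gamma-1\|_{C^\beta}\le Cc_1$. For small $c_1$, every $p^\varepsilon$ therefore belongs to $\mathcal P_\beta(B)$.

If $\varepsilon$ and $\varepsilon'$ differ in one coordinate, then $\chi^2(p^\varepsilon,p^{\varepsilon'})\le Cc_1^2r^{2\beta+d}$. The Kullback–Leibler divergence of the $n$-fold products is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Under this condition, Assouad's lemma states that every estimator of $\varepsilon$ has worst-case expected Hamming error at least $L/4$ (Tsybakov, 2009, Theorem 2.12).

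For arbitrary $\varepsilon,\varepsilon'$, the function $cr\sum_i(\varepsilon_i-\varepsilon_i')\varrho_i$ is 1-Lipschitz. Testing against it gives
$$
W_1(p^\varepsilon,p^{\varepsilon'})\ge c\,r^{\beta+1+d}\,\#\{i:\varepsilon_i\ne\varepsilon_i'\}.
$$
Let $\hat\varepsilon$ index a density of this family closest to $\hat P$ in $W_1$. Then $W_1(p^{\hat\varepsilon},p^\varepsilon)\le2W_1(\hat P,p^\varepsilon)$. The worst-case risk of $\hat P$ is thus at least $cr^{\beta+1}$, and $r\ge h/2$. ∎

## Appendix C. Technical Lemmas

Lemmas 5 and 6 hold in the setting of Theorem 1. Lemmas 7–9 use Assumption 1 and the notation of Section 5.

**Lemma 5.** *Let $\theta_0=0$ and $\theta_{k+1}=\theta_k-\eta U_k$, where $\eta=1/(\Lambda\sqrt N)$. Let $\mathbb E_k$ denote expectation given the past. Suppose that, for a convex $\mathcal Q\ge0$ and a constant $\mathcal E\ge0$,*
$$
2\mathbb E_k\langle\theta_k-\theta^\circ,U_k\rangle\ge\mathcal Q(\theta_k)-\mathcal E,\qquad\mathbb E_k|U_k|^2\le\tfrac12\Lambda^2(1+|\theta_k|)^2 .
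$$
*Then $\mathbb E\mathcal Q(\bar\theta)\le3\mathcal E+6\Lambda(1+|\theta^\circ|)^2/\sqrt N$.*

*Proof.* Let $V_k=(1+|\theta^\circ|)^2+\mathbb E|\theta_k-\theta^\circ|^2$. Then $\mathbb E|U_k|^2\le\Lambda^2V_k$, and expanding the square gives
$$
V_{k+1}\le(1+1/N)V_k-\eta\,\mathbb E\mathcal Q(\theta_k)+\eta\mathcal E .
$$
Multiply by $(1+1/N)^{-k-1}\in[1/3,1]$ and sum over $k<N$. This yields
$$
\frac\eta3\sum_{k<N}\mathbb E\mathcal Q(\theta_k)\le V_0+\eta N\mathcal E.
$$
The claim follows from $V_0\le2(1+|\theta^\circ|)^2$ and convexity. ∎

**Lemma 6.** *Fix $t\in(0,1]$. Let $\zeta(x_0,z)$ be a square-integrable function that does not depend on the sample. Under $P\otimes\gamma$, write $\bar\zeta(x_t)=\mathbb E[\zeta\mid x_t]$ and $\xi=\zeta-\bar\zeta(x_t)$. If $\mathbb E[|\xi|^2\mid x_t]\le\nu^2$, then*
$$
\mathbb ER_t(\zeta)^2\le3\|\bar\zeta\|_{p_t}^2+54\nu^2\mathcal N(t)/n .
$$

*Proof.* Fix a Borel set $A$ and split
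$$
\zeta=\bar\zeta(x_t)+\xi1_{A^c}(x_t)+\xi1_A(x_t).
$$
By (16), $\mathbb ER_t(\bar\zeta(x_t))^2\le\|\bar\zeta\|_{p_t}^2$.

For the second part, draw independent $z_1,\dots,z_n\sim\gamma$, and set $y_i=\alpha_tX_i+\sigma_tz_i$ and $\xi_i=\xi(X_i,z_i)$. In (15), move the supremum inside the expectation over the noise and drop the quadratic term on $A$. Both operations increase the value, so
$$
\begin{aligned}
\mathbb ER_t(\xi1_{A^c})^2
&\le\mathbb E\sup_{G\in\mathcal V^d}\frac1n\sum_i1_{A^c}(y_i)\big(2G(y_i)\cdot\xi_i-|G(y_i)|^2\big)\\
&=\frac1n\mathbb E\sum_{i,i'}\Pi_{ii'}\,\xi_i\cdot\xi_{i'}.
\end{aligned}
$$
Here $\Pi$ is the orthogonal projection in $\mathbb R^n$ onto $\{(1_{A^c}(y_i)q(y_i))_i:q\in\mathcal V\}$. Given $y_1,\dots,y_n$, the $\xi_i$ are independent and centered, with second moments at most $\nu^2$. Since $\operatorname{tr}\Pi\le\dim(\mathcal V|_{A^c})$, the last expression is at most $\nu^2\dim(\mathcal V|_{A^c})/n$.

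For the third part, fix $x\in\mathbb R^d$. Let $K_i$ be the density of $N(\alpha_tX_i,\sigma_t^2I)$ at $x$, and now set $\xi_i=\xi(X_i,(x-\alpha_tX_i)/\sigma_t)$. Put $Y=\sum_iK_i$ and $W=\sum_iK_i\xi_i$. Maximizing (15) pointwise over the value of $G(x)$ gives
$$
R_t(\xi1_A)^2\le\int_A\frac{|W|^2}{nY}\,dx .
$$
Write $p$ for the density of $p_t$ at $x$, and $\bar K=(2\pi\sigma_t^2)^{-d/2}$. The pairs $(K_i,\xi_i)$ are independent, and for almost every $x$,
$$
0<K_i\le\bar K,\qquad\mathbb EK_i=p,\qquad\mathbb E[K_i\xi_i]=0,\qquad\mathbb E[K_i|\xi_i|^2]\le\nu^2p .
$$
Consequently,
$$
\mathbb E\Big[\frac{|W|^2}{nY}1_{\{Y\ge np/2\}}\Big]\le\frac{2\,\mathbb E|W|^2}{n^2p}\le\frac{2\bar K\nu^2}{n}.
$$
On the complementary event, use $|W|^2/Y\le\sum_iK_i|\xi_i|^2$. The variable $Y-K_i$ is independent of $(K_i,\xi_i)$. Its mean is at least $3np/4$ and its variance is at most $n\bar Kp$. By Chebyshev's inequality,
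$$
\mathbb E\Big[\frac{|W|^2}{nY}1_{\{Y<np/2\}}\Big]\le\nu^2p\,\mathbb P\big(Y-K_1<np/2\big)\le\frac{16\bar K\nu^2}{n}.
$$
Hence $\mathbb ER_t(\xi1_A)^2\le18\nu^2\bar K\operatorname{vol}(A)/n$. Combine the three parts by the triangle inequality and take the infimum over $A$. ∎

**Lemma 7.** *Let $\mu(dx)=e^{B|x|}\gamma(dx)$. Then:*

*(i) $p_t\le C\mu$ and $\mathbb E[|\dot x_t|^2\mid x_t]\le C$.*

*(ii) $\|v(\cdot,t)\|_{C^\beta}\le C$ and $\|v(\cdot,t)\|_{C^1}\le Ct^{a-1}$. For each integer $k\ge\beta$, $\|v(\cdot,t)\|_{C^k}\le C_kt^{\beta-k}$.*

*(iii) $|v(x,t)-v(x,t')|\le Ce^{C|x|}|t-t'|^b$.*

*Proof.* Put $g=e^u$. Chaining unit balls gives $|u(x+y)-u(x)|\le B(1+|y|)$, and $\int g\,d\gamma=1$ then gives $|u(0)|\le C$. Moreover,
$$
\|g\|_{C^\beta(\mathbb B_{x+y})}\le Cg(x+y)\le Ce^{B|y|}g(x). \tag{19}
$$

Let $y_t=-\sigma_tx_0+\alpha_tz$, so that $\dot x_t=\dot\vartheta_ty_t$. By rotation invariance, $(x_t,y_t)$ has density $g(\alpha_tx-\sigma_ty)\gamma(x)\gamma(y)$. Define
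$$
H(x)=\int g(x-\sigma_ty)\,\gamma(dy),\qquad J(x)=\int y\,g(x-\sigma_ty)\,\gamma(dy).
$$
For $t>0$, $J=-\sigma_t\nabla H$. The density of $p_t$ is $H(\alpha_tx)\gamma(x)$, and
$$
v(x,t)=\dot\vartheta_t\,(J/H)(\alpha_tx). \tag{20}
$$
On $\mathbb B_x$ we have $H\ge cg(x)$. By (19), both $H$ and $J$ have $C^\beta(\mathbb B_x)$ norm at most $Cg(x)$. This proves $p_t\le C\mu$ and $\|v\|_{C^\beta}\le C$. It also bounds the conditional density of $y_t$ by $Ce^{B|y|}\gamma(y)$, which completes (i).

Let $k_0=\lceil\beta\rceil-1$. For $k>k_0$, derivatives of $\gamma$ of order $k-k_0$ integrate to zero, so
$$
\nabla^kH(x)=\sigma_t^{k_0-k}\int\big(\nabla^{k_0}g(x-\sigma_ty)-\nabla^{k_0}g(x)\big)\otimes\nabla^{k-k_0}\gamma(y)\,dy .
$$
By (19), the difference in the integrand is at most $Cg(x)e^{B|y|}(\sigma_t|y|)^{\beta-k_0}$. Together with the preceding bounds, this shows that $|\nabla^kH|\le C_kH\sigma_t^{-(k-\beta)_+}$ for all $k\ge1$.

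A derivative of $\log H$ of order $k$ is a sum of products of factors $\nabla^{k_i}H/H$ with $\sum_ik_i=k$. Since $\sum_i(k_i-\beta)_+\le(k-\beta)_+$, we get $|\nabla^k\log H|\le C_k\sigma_t^{-(k-\beta)_+}$. Now $J/H=-\sigma_t\nabla\log H$ gives the $C^k$ bound in (ii). The $C^1$ bound follows from the case $k=1$ if $\beta\le1$, and from the $C^\beta$ bound otherwise.

Finally, (19) gives
$$
|g(\alpha_tx-\sigma_ty)-g(\alpha_{t'}x-\sigma_{t'}y)|\le Ce^{C(|x|+|y|)}|t-t'|^b .
$$
The denominator in (20) is at least $ce^{-B|x|}$, and $\dot\vartheta$ is Lipschitz. This proves (iii). ∎

**Lemma 8.** *The flow map is well defined, $\|f^*-\mathrm{id}\|_\infty\le C$, and $f^*(\cdot,1)_\#\gamma=P$. For each $r\in(0,1]$ there is a continuously differentiable $F^r(x,t)$ with*
$$
F^r(\cdot,0)=0,\qquad\|F^r\|_{C^1}+\|\partial_tF^r\|_\infty\le C,
$$
*such that $\tilde f^r=\mathrm{id}+S_rF^r$ satisfies, at every time $t\in(0,1]$,*
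$$
\|\tilde f^r-f^*\|_\infty\le Cr^{\beta+1},\qquad\|\mathcal T\tilde f^r\|_\infty\le Cr^{\beta+1}\Big(t^{a-1}+\frac r{(r+t)^2}\Big). \tag{21}
$$

*Proof.* By Lemma 7, $v$ is bounded and continuous, and its Lipschitz constant is integrable in time. Its flow therefore exists, is unique, and moves points by at most $C$.

We first smooth the velocity. Put $v^r=S_rv$ and $s=\lceil\beta\rceil+2$. Apply (12) and Lemma 7(ii), with $\rho=\beta$ if $t\le r$ and $\rho=k$ otherwise. For $k\in\{s,s+1\}$, this gives
$$
\|v-v^r\|_\infty+r^k\|v^r\|_{C^k}\le Cr^k(r+t)^{\beta-k}\le Cr^{\beta+1}\frac r{(r+t)^2}. \tag{22}
$$
The right side has time integral at most $Cr^{\beta+1}$. Also, $\|v^r\|_\infty\le C$ and $\|v^r\|_{C^1}\le Ct^{a-1}$.

Let $f^r=\mathrm{id}+F^r$ be the flow map of $v^r$. It is smooth in space, and
$$
\partial_tF^r+\nabla F^r\,v^r=-v^r,\qquad F^r(\cdot,0)=0. \tag{23}
$$
Grönwall's inequality gives $\|F^r\|_{C^1}\le C$, and then (23) gives $\|\partial_tF^r\|_\infty\le C$. Differentiate (23) up to $k$ times in space, integrate along trajectories of $v^r$, and bound the products by (11). We obtain
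$$
\|F^r(\cdot,t)\|_{C^k}\le C\int_0^t\big(\|v^r\|_{C^k}+\|v^r\|_{C^1}\|F^r\|_{C^k}\big)dt'.
$$
A second application of Grönwall's inequality, with (22), yields
$$
\|F^r\|_{C^k}\le Cr^{\beta+1-k},\qquad k\in\{s,s+1\}. \tag{24}
$$

We next compare the flows. Since $\mathcal Tf^r=\nabla f^r(v-v^r)$, (22) gives $\int_0^1\|\mathcal Tf^r\|_\infty dt\le Cr^{\beta+1}$. Integrating along trajectories of $v$ shows that $\|f^r-f^*\|_\infty\le Cr^{\beta+1}$. By (12) and (24), $\|F^r-S_rF^r\|_\infty\le Cr^{\beta+1}$ as well. This proves the first bound in (21).

For $q\in C_c^1(\mathbb R^d)$, (2) gives
$$
|\mathbb Eq(f^r(x_1,1))-\mathbb Eq(x_0)|\le\|\nabla q\|_\infty\int_0^1\|\mathcal Tf^r\|_\infty dt .
$$
Letting $r\to0$ proves $f^*(\cdot,1)_\#\gamma=P$.

It remains to bound the residual. Applying $S_r$ to (23) gives
$$
\mathcal T\tilde f^r=\nabla\tilde f^r\,(v-v^r)+(v^r-S_rv^r)+\big[(S_r\nabla F^r)v^r-S_r(\nabla F^r\,v^r)\big].
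$$
By (12), the first two terms are bounded by a constant times the right side of (22). At a point $x$, the bracket equals $\int\kappa_r(y)\Xi(y)\,dy$, where
$$
\Xi(y)=\nabla F^r(x-y)\big(v^r(x)-v^r(x-y)\big).
$$
We have $\Xi(0)=0$. By Leibniz's rule and (11),
$$
|\nabla^s\Xi(y)|\le C\big(|y|\,\|v^r\|_{C^1}\|F^r\|_{C^{s+1}}+\|v^r\|_{C^1}\|F^r\|_{C^s}+\|v^r\|_{C^s}\big).
$$
The Taylor polynomial of $\Xi$ of degree $s-1$ integrates to zero against $\kappa_r$. The bracket is therefore at most
$$
C\|v^r\|_{C^1}\big(r^{s+1}\|F^r\|_{C^{s+1}}+r^s\|F^r\|_{C^s}\big)+Cr^s\|v^r\|_{C^s}.
$$
Now (22) and (24) give the second bound in (21). ∎

**Lemma 9.** *With the design (7)–(8), there is a deterministic $\theta^\circ$ such that $f^\circ=f_{\theta^\circ}$ satisfies:*

*(i) $\|f^\circ(\cdot,1)-f^*(\cdot,1)\|_\gamma\le Ch^{\beta+1}$.*

*(ii) $\|\mathcal Tf^\circ(\cdot,t)\|_{p_t}\le Ch^{\beta+1}\psi(t)$ for all $t\in(0,1]$.*

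*(iii) $\|\nabla f^\circ\|_\infty\le C$ and $\|\nabla^2f^\circ\|_\infty+\|\nabla\partial_tf^\circ\|_\infty\le C/h$.*

*(iv) $|\theta^\circ|^2\le Ch^{-1/2}$.*

*Proof.* We approximate on each cube, join the pieces, and then interpolate in time.

*Local approximation.* Fix a smooth $\tilde\chi$ that equals one on $[-2,2]^d$ and is supported in $(-3,3)^d$. For active $j$, let $q_j$ be the $2\pi$-periodization in space of $\tilde\chi(\cdot-j)F^{h_j}$, and put $G_j=S_{h_j}q_j$. For inactive $j$, put $G_j=0$.

For active $j$, $G_j(\cdot,t)$ is a trigonometric polynomial with frequencies $|\omega|\le1/h_j$, and $G_j(\cdot,0)=0$. Lemma 8 and $h_j\ge h$ give
$$
\|G_j\|_{C^1}+\|\partial_tG_j\|_\infty\le C,\qquad\|\nabla^2G_j\|_\infty+\|\nabla\partial_tG_j\|_\infty\le C/h. \tag{25}
$$
The function $q_j-F^{h_j}$ and its time derivative are bounded and vanish on $j+[-2,2]^d$. By (13) and (21), the map $f_j=\mathrm{id}+G_j$ therefore satisfies, on $Q_j$,
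$$
|f_j-f^*|\le Ch_j^{\beta+1},\qquad|\mathcal Tf_j|\le Ch_j^{\beta+1}\Big(t^{a-1}+\frac{h_j}{(h_j+t)^2}\Big)\le Ch_j^{\beta+1}\lambda_j^{-a}\psi(t). \tag{26}
$$
The last step uses $h_j(h_j+t)^{-2}\le h_j^a(h+t)^{-1-a}$. These bounds also hold for inactive $j$, since then $h_j>1$, $\mathcal Tf_j=v$, and $|f_j-f^*|\le C$.

*Joining the pieces.* Let $\bar f=\sum_j\chi_jf_j=\mathrm{id}+\sum_j\chi_jG_j$. Since $\sum_j\nabla\chi_j=0$,
$$
\mathcal T\bar f=\sum_j\chi_j\mathcal Tf_j+\sum_j(v\cdot\nabla\chi_j)(f_j-f^*).
$$
For the measure $\mu$ of Lemma 7,
$$
\mu(Q_j)^{1/2}h_j^{\beta+1}\le Ce^{B|j|}\lambda_j^{\beta+d/2}h_j^{\beta+1}=Ce^{B|j|}\lambda_j^{d/2-1}h^{\beta+1}.
$$
Because $d/2-1-a\ge1/4$, the triangle inequality, (26), and (14) give
$$
\|\bar f(\cdot,t)-f^*(\cdot,t)\|_\mu\le Ch^{\beta+1},\qquad\|\mathcal T\bar f(\cdot,t)\|_\mu\le Ch^{\beta+1}\psi(t). \tag{27}
$$

*Interpolation in time.* Write $\bar f(x,t)=x+\bar c(t)\phi(x)$, where $\bar c$ lists the Fourier coefficients of the $G_j$. Let $c_{\theta^\circ}$ be the piecewise linear interpolant of $\bar c$ at the knots. Then $f^\circ(\cdot,1)=\bar f(\cdot,1)$, and (i) follows from (27) and $\gamma\le\mu$. The cubes have bounded overlap, so (25) gives the bounds in (iii) for $\bar f$, and hence for $f^\circ$.

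By Parseval's identity and (25), $|\dot{\bar c}(t)|^2$ is at most a constant times the number of active cubes. This number is at most $\sum_jh_j^{-1/2}\le Ch^{-1/2}$ by (14). Together with (4), this proves (iv).

For (ii), let $t\in I=(t_{l-1},t_l]$. Since $\partial_tf^\circ$ is the average of $\partial_t\bar f$ over $I$,
$$
\mathcal Tf^\circ(t)=M\int_I\mathcal T\bar f(t')\,dt'+M\int_I\big(\nabla f^\circ(t)v(t)-\nabla\bar f(t')v(t')\big)dt'. \tag{28}
$$
The average of $t'^{\,a-1}$ over $I$ is at most $t_l^{a-1}/a$. Also $h+t'\ge(h+t_l)/2$ on $I$, because $1/M\le h$. Hence $M\int_I\psi\le C\psi(t_l)\le C\psi(t)$. By (27), the first term of (28) has $L^2(\mu)$ norm at most $Ch^{\beta+1}\psi(t)$.

For the second term, (25) gives $|\nabla f^\circ(t)-\nabla\bar f(t')|\le C/(Mh)$. By Lemma 7(iii) and $M\ge n^{1/b}$, its $L^2(\mu)$ norm is at most
$$
C\big((Mh)^{-1}+M^{-b}\big)\le\frac C{nh}\le Ch^{\beta+1}.
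$$
Since $\psi\ge1$ and $p_t\le C\mu$, (ii) follows. ∎
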